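# A Scalar Proof of Concentration of Expected Final Opinions in Gossip Dynamics over Edge-Independent Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider gossip dynamics with stubborn agents over a random graph with independent edges. Xing and Johansson bounded the distance between the expected final opinions over this graph and those over the expected graph. Their theorem concerns a fixed vector of stubborn opinions. It assumes a lower bound either on the expected number of stubborn neighbors of each regular agent, or on the smallest eigenvalue of the expected grounded Laplacian. We give a short proof of both cases, with the original hypotheses and constants, that uses neither matrix concentration nor matrix perturbation theory. All tail bounds come from the moment generating function of a weighted sum of independent Bernoulli variables. The proof also shows that the second of the two terms in each original error bound can be deleted.

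**Key words.** opinion dynamics, random graphs, grounded Laplacian, concentration

## 1. Introduction

In gossip dynamics, randomly chosen neighbors average their opinions, while stubborn agents keep theirs. The expected final opinions solve a linear system determined by the network. If the network is random, one would like to replace it by its expectation, which is usually much easier to analyze. The main theorem of Xing and Johansson [12, Theorem 4.3] bounds the error of this replacement, when edges are independent and the influence of stubborn agents is large enough.

Their proof controls two random matrices separately in spectral norm. The following example suggests that less information is needed.

**Example 1.1.** Suppose that all stubborn agents hold the opinion $1$. If every regular agent has a path to a stubborn agent, then all expected final opinions equal $1$, however far the network is from its expectation. The reason is that an edge between two agents who agree has no effect.

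This observation leads us to weight the fluctuation of each edge by the disagreement across it. The total squared disagreement is easy to bound, because the expected final opinions minimize it.

### 1.1. Related Work

The gossip model with stubborn agents was analyzed in [1]. The proof in [12] applies the matrix Bernstein inequality twice, once to square and once to rectangular matrices. It combines the results with Chernoff bounds for degrees and for the number of edges, the Gershgorin and Weyl theorems, and a perturbation bound for inverses. We know of no other proof of the theorem. Wang, Xing, and Johansson [11] follow a similar scheme, again with the matrix Bernstein inequality, for the Friedkin–Johnsen model. The combinatorial argument of [4] treats a different problem: partially stubborn agents over Erdős–Rényi graphs, with opinions averaged over the graph.

Several ideas used below are known in other settings. Splitting an error into a residual and a smallest eigenvalue is standard in randomized least squares [3, Section 3.1]. The minimizing property of harmonic functions is the Dirichlet principle [2]. Pinelis [8] uses the hyperbolic cosine of a norm to bound sums of random vectors, and reducing a norm to scalar sums by random signs is the classical device of Khintchine's inequality. Bounding an eigenvalue by row sums with reciprocal edge weights is a variant of the Collatz–Wielandt bound [6, Chapter 8], and appears in the analysis of the Margulis expander [5, Section 8].

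The smallest eigenvalue of a grounded Laplacian is studied in [9]. The lower tail bound that we need for it also follows, with a better constant, from the matrix Chernoff inequality [10, Chapter 5]. We prove it by a scalar argument, with a choice of edge weights that we have not seen elsewhere.

### 1.2. Contribution

We prove both parts of [12, Theorem 4.3] as stated there (Theorem 4.3). The proof has two steps. The first bounds one random vector, using the Dirichlet principle (Lemma A.1). The second bounds one eigenvalue from below by scalar row sums (Lemma A.2). Both steps rest on the one-line estimate (A.1). Apart from elementary inequalities and linear algebra, the only quoted result is the Perron–Frobenius theorem, which is needed only for part (ii).

The same argument gives a smaller error under weaker hypotheses (Theorem 4.4). As in the statement in [12], edges are independent and the stubborn opinions do not depend on the realized graph.

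### 1.3. Outline

Section 2 defines the models and Section 3 states the problem. Section 4 contains the theorems, Section 5 evaluates the bound in an example, and Section 6 concludes. The complete proof is in Appendices A and B.

**Notation.** The symbol $\|\cdot\|$ stands for the Euclidean norm on vectors and the spectral norm on matrices. The smallest eigenvalue of a symmetric matrix $B$ is $\lambda_1(B)$. Logarithms are natural, and $x\vee y=\max\{x,y\}$.

## 2. Preliminaries

This section recalls the models of [12] in lighter notation.

### 2.1. Random Graphs with Stubborn Agents

**Definition 2.1 (Random graph with stubborn agents).** Let $n=n_{\rm r}+n_{\rm s}$ with $n_{\rm r},n_{\rm s}\ge1$. The agents in $\mathcal V_{\rm r}=\{1,\dots,n_{\rm r}\}$ are regular, and those in $\mathcal V_{\rm s}=\{n_{\rm r}+1,\dots,n\}$ are stubborn. Let $\mathcal P$ be the set of unordered pairs of distinct agents, at least one of whom is regular. The random graph $\mathcal G$ contains each $\{i,j\}\in\mathcal P$ independently with probability $p_{ij}$, and has no other edges.

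We write $a_{ij}=a_{ji}$ for the edge indicators, and set $a_{ij}=p_{ij}=0$ outside $\mathcal P$. The *expected graph* is the weighted graph with weights $p_{ij}$.

### 2.2. Gossip Model over Random Graphs

Fix a deterministic vector $z=(z_j)_{j\in\mathcal V_{\rm s}}$ of stubborn opinions. Let $X(t)\in\mathbb R^{n_{\rm r}}$ collect the regular opinions at time $t$. At each step, one of the $\alpha$ edges of $\mathcal G$ is drawn uniformly and independently of the past. Each regular endpoint then adopts the average of the two endpoint opinions. Therefore
$$
\mathbb E\{X(t+1)\mid\mathcal G\}=\Big(I-\frac{M}{2\alpha}\Big)\mathbb E\{X(t)\mid\mathcal G\}+\frac{Uz}{2\alpha},
$$
where $U=[a_{ij}]_{i\in\mathcal V_{\rm r},j\in\mathcal V_{\rm s}}$ and $M$ is the grounded Laplacian. That is, for $u\in\mathbb R^{n_{\rm r}}$ extended by zero on $\mathcal V_{\rm s}$,
$$
[Mu]_i=\sum_{j=1}^n a_{ij}(u_i-u_j),\qquad u^{\mathsf T}Mu=\sum_{\{i,j\}\in\mathcal P}a_{ij}(u_i-u_j)^2. \tag{2.1}
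$$
The last sum is at most $2\alpha\|u\|^2$. So if $\lambda_1(M)>0$, then $\alpha>0$ and the eigenvalues of $I-M/(2\alpha)$ lie in $[0,1)$. For every initial condition, the expected opinions then converge to the *expected final opinions*
$$
\mathbf x^{\mathcal G}=M^{-1}Uz. \tag{2.2}
$$

Over the expected graph, pairs are drawn with probabilities proportional to $p_{ij}$. Let $M^*=\mathbb E\{M\}$, $\Psi^{(\rm s)}=\mathbb E\{U\}$, and $\lambda=\lambda_1(M^*)$. The formulas above hold with $p_{ij}$ in place of $a_{ij}$. Hence, if $\lambda>0$, the expected final opinions over the expected graph are
$$
\mathbf x^*=(M^*)^{-1}\Psi^{(\rm s)}z. \tag{2.3}
$$

## 3. Problem Formulation

Suppose that $\lambda>0$, and define the *residual*
$$
r=Uz-M\mathbf x^*.
$$
It has mean zero by (2.3). Whenever $\lambda_1(M)>0$, (2.2) gives $M(\mathbf x^{\mathcal G}-\mathbf x^*)=r$, so
$$
\|\mathbf x^{\mathcal G}-\mathbf x^*\|\le\frac{\|r\|}{\lambda_1(M)}. \tag{3.1}
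$$
Concentration of $\mathbf x^{\mathcal G}$ thus reduces to the following problem.

**Problem 1.** Using only scalar sums of independent variables, bound $\|r\|$ from above and $\lambda_1(M)$ from below.

Lemmas A.1 and A.2 solve this problem, and the next section states what follows from them.

## 4. Main Results

The results involve $r_0=n_{\rm r}/n$ and four degree parameters:

- $\Delta_{\rm r}=\max_{i\in\mathcal V_{\rm r}}\sum_{j=1}^np_{ij}$, the largest expected degree of a regular agent;
- $\Delta_{\rm rs}=\max_{i\in\mathcal V_{\rm r}}\sum_{j\in\mathcal V_{\rm s}}p_{ij}$, the largest expected number of stubborn neighbors of a regular agent;
- $\delta_{\rm rs}=\min_{i\in\mathcal V_{\rm r}}\sum_{j\in\mathcal V_{\rm s}}p_{ij}$, the smallest such number;
- $\Delta_{\rm sr}=\max_{j\in\mathcal V_{\rm s}}\sum_{i\in\mathcal V_{\rm r}}p_{ij}$, the largest expected degree of a stubborn agent.

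**Assumption 4.1.** One of the following conditions holds.

(i) $\delta_{\rm rs}>8\log n$.

(ii) $\lambda>4\sqrt{\Delta_{\rm r}\log n}$, $\ \Delta_{\rm r}\ge\log n$, and $\Delta_{\rm rs}\vee\Delta_{\rm sr}\ge\log n$.

**Remark 4.2.** These are conditions (i.1) and (i.2) of [12, Assumption 4.1]. That paper also assumes bounded opinions and a common initial condition, which we do not need. Below, each event that bounds $\|\mathbf x^{\mathcal G}-\mathbf x^*\|$ includes the assertion that $\lambda_1(M)>0$, so that $\mathbf x^{\mathcal G}$ exists. $\square$

**Theorem 4.3 (Concentration of expected final opinions [12, Theorem 4.3]).** *Consider the model of Section 2 with a fixed $z$. Under Assumption 4.1,*
$$
\mathbb P\{\|\mathbf x^{\mathcal G}-\mathbf x^*\|\le\varepsilon\|z\|\}\ge1-\eta, \tag{4.1}
$$
*with $\varepsilon$ and $\eta$ as follows.*

*(i) Under condition (i),*
$$
\varepsilon=4\bigg(\frac{\sqrt{(\Delta_{\rm rs}\vee\Delta_{\rm sr})\log n}}{\delta_{\rm rs}}+\frac{2\sqrt{\Delta_{\rm r}\log n}\,\|\Psi^{(\rm s)}\|}{\delta_{\rm rs}^2}\bigg),
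$$
$$
\eta=r_0n^{1-\delta_{\rm rs}/(8\log n)}+2(1+r_0)n^{-1/5}+2n^{-2/3}.
$$

*(ii) Under condition (ii),*
$$
\varepsilon=2\bigg(\frac{\sqrt{(\Delta_{\rm rs}\vee\Delta_{\rm sr})\log n}}{\lambda-4\sqrt{\Delta_{\rm r}\log n}}+\frac{2\sqrt{\Delta_{\rm r}\log n}\,\|\Psi^{(\rm s)}\|}{\lambda\,(\lambda-4\sqrt{\Delta_{\rm r}\log n})}\bigg),
$$
$$
\eta=2(1+r_0)n^{-1/5}+2n^{-1/8}.
$$

*Proof.* See Appendix B. $\square$

We obtain this theorem by setting $\tau=\log n$ in the following bound, which is what the argument gives directly.

**Theorem 4.4 (One-term error bound).** *Consider the model of Section 2 with a fixed $z$, and let $\tau>0$.*

*(i) If $\delta_{\rm rs}>0$, then (4.1) holds with*
$$
\varepsilon=\frac{4\sqrt{(\Delta_{\rm sr}\vee\tau)\tau}}{\delta_{\rm rs}},\qquad\eta=n_{\rm r}e^{-\delta_{\rm rs}/8}+2e^{-\tau/4}.
$$

*(ii) If $\lambda>16\log n$, then (4.1) holds with*
$$
\varepsilon=\frac{2\sqrt{(\Delta_{\rm sr}\vee\tau)\tau}}{\lambda-4\sqrt{\lambda\log n}},\qquad\eta=\frac{r_0}{n}+2e^{-\tau/4}.
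$$

*Proof.* See Appendix B. $\square$

**Remark 4.5.** Theorem 4.4 involves neither $\Delta_{\rm r}$ nor $\|\Psi^{(\rm s)}\|$. In particular, denser links among regular agents never worsen the bound. Both theorems concern a given $z$. The proof in [12] also yields a single event on which its bound holds for all $z$ at once. That uniformity is not part of the theorem stated there, and we do not claim it. $\square$

## 5. Example

Consider the homogeneous model of [12, Section 5], where $p_{ij}=\psi$ on $\mathcal P$ and $n_{\rm s}=c_{\rm s}n$ for a constant $c_{\rm s}\in(0,1/2)$. Suppose that $n\psi/\log n\to\infty$. Theorem 4.3 (i) gives $\varepsilon=O(\sqrt{\log n/(n\psi)})$.

Here $\delta_{\rm rs}=c_{\rm s}n\psi$ and $\Delta_{\rm sr}=(1-c_{\rm s})n\psi$. For $0<\tau\le\Delta_{\rm sr}$, Theorem 4.4 (i) therefore gives
$$
\varepsilon=\frac{4\sqrt{1-c_{\rm s}}}{c_{\rm s}}\sqrt{\frac{\tau}{n\psi}},\qquad\eta=2e^{-\tau/4}+o(1).
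$$
So the logarithmic factor disappears for a given $z$ and a fixed confidence level. The possibility of removing it was raised in [12, Remark 4.4].

## 6. Conclusion

We derived the concentration theorem of Xing and Johansson from a bound on one residual vector and a lower bound on one eigenvalue. Both bounds follow from scalar Chernoff estimates. The argument relies on independent, undirected edges, and extending it beyond this setting is a natural next step.

## Appendix A. Auxiliary Concentration Results

For deterministic real numbers $c_{ij}$, $\{i,j\}\in\mathcal P$, independence and the inequality $1+x\le e^x$ give
$$
\mathbb E\exp\Big\{\sum_{\mathcal P}a_{ij}c_{ij}\Big\}=\prod_{\mathcal P}\big(1+p_{ij}(e^{c_{ij}}-1)\big)\le\exp\Big\{\sum_{\mathcal P}p_{ij}(e^{c_{ij}}-1)\Big\}. \tag{A.1}
$$
This is the usual first step of the Chernoff bound [7, Chapter 4]. We apply it first to the residual.

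**Lemma A.1 (Bound of the residual).** *If $\lambda>0$, then for every $\tau>0$,*
$$
\mathbb P\big\{\|r\|>2\sqrt{(\Delta_{\rm sr}\vee\tau)\tau}\,\|z\|\big\}\le2e^{-\tau/4}.
$$

*Proof.* Since $r$ is linear in $z$, we may assume that $\|z\|=1$. Let $y=(\mathbf x^*,z)\in\mathbb R^n$, so that $r_i=\sum_ja_{ij}(y_j-y_i)$.

For $v=(x,z)\in\mathbb R^n$, the total squared disagreement is
$$
F(x):=\sum_{\mathcal P}p_{ij}(v_i-v_j)^2=x^{\mathsf T}M^*x-2x^{\mathsf T}\Psi^{(\rm s)}z+F(0).
$$
Since $\lambda>0$, its unique minimizer is $\mathbf x^*$. Truncating the entries of $y$ to $[-1,1]$ leaves $z$ unchanged and increases no difference, so by uniqueness it leaves $y$ unchanged. Also, $F(\mathbf x^*)\le F(0)=\sum_{j\in\mathcal V_{\rm s}}z_j^2\sum_ip_{ij}$. Thus
$$
\max_i|y_i|\le1,\qquad\sum_{\mathcal P}p_{ij}(y_i-y_j)^2\le\Delta_{\rm sr}. \tag{A.2}
$$

Let $\theta=\frac14\sqrt{\tau/(\Delta_{\rm sr}\vee\tau)}$. For $\sigma\in\{-1,1\}^{n_{\rm r}}$, extended by zero on $\mathcal V_{\rm s}$, we have
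$$
\theta\,\sigma^{\mathsf T}r=\sum_{\mathcal P}a_{ij}c_{ij},\qquad c_{ij}=\theta(\sigma_i-\sigma_j)(y_j-y_i).
$$
Here $\sum_{\mathcal P}p_{ij}c_{ij}=0$ because $\mathbb E\{r\}=0$. By (A.2), $|c_{ij}|\le4\theta\le1$ and $\sum_{\mathcal P}p_{ij}c_{ij}^2\le4\theta^2\Delta_{\rm sr}\le\tau/4$. Since $e^c-1\le c+c^2$ for $|c|\le1$, (A.1) gives
$$
\mathbb E\,e^{\theta\sigma^{\mathsf T}r}\le e^{\tau/4}\quad\text{for every }\sigma. \tag{A.3}
$$

Now draw $\sigma$ uniformly, independently of $\mathcal G$. For fixed $r$, the variable $\sigma^{\mathsf T}r$ is symmetric and has second moment $\|r\|^2$. Its odd moments vanish, and by Jensen's inequality its $2k$-th moment is at least $\|r\|^{2k}$. Hence $\mathbb E_\sigma e^{\theta\sigma^{\mathsf T}r}\ge\cosh(\theta\|r\|)$, and (A.3) yields $\mathbb E\cosh(\theta\|r\|)\le e^{\tau/4}$.

The event in the lemma is $\{\theta\|r\|>\tau/2\}$. By Markov's inequality, its probability is at most $e^{\tau/4}/\cosh(\tau/2)\le2e^{-\tau/4}$. $\square$

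Next we bound the smallest eigenvalue. Part (i) is the degree bound also used in [12, Appendix A].

**Lemma A.2 (Bound of the smallest eigenvalue).**

*(i) It holds that $\lambda\ge\delta_{\rm rs}$ and $\mathbb P\{\lambda_1(M)\le\delta_{\rm rs}/2\}\le n_{\rm r}e^{-\delta_{\rm rs}/8}$.*

*(ii) If $\lambda>0$, then $\mathbb P\{\lambda_1(M)\le\lambda-4\sqrt{\lambda\log n}\}\le r_0/n$.*

*Proof.* (i) Let $d_i^{(\rm s)}=\sum_{j\in\mathcal V_{\rm s}}a_{ij}$. Dropping the pairs of regular agents from the quadratic form (2.1) gives $\lambda_1(M)\ge\min_{i\in\mathcal V_{\rm r}}d_i^{(\rm s)}$. In the same way, $\lambda\ge\delta_{\rm rs}$. By Markov's inequality and (A.1),
$$
\mathbb P\{d_i^{(\rm s)}\le\delta_{\rm rs}/2\}\le e^{\delta_{\rm rs}/2}\,\mathbb E\,e^{-d_i^{(\rm s)}}\le e^{(1/e-1/2)\delta_{\rm rs}}\le e^{-\delta_{\rm rs}/8}.
$$
A union bound over $i\in\mathcal V_{\rm r}$ proves (i).

(ii) The matrix $\Delta_{\rm r}I-M^*$ is symmetric and entrywise nonnegative, so up to a permutation it is block diagonal with irreducible blocks (possibly of size one). By the Perron–Frobenius theorem [6, Theorem 8.4.4], an irreducible nonnegative matrix has an eigenvector with positive entries. Concatenate these eigenvectors into $\phi\in\mathbb R^{n_{\rm r}}$, and extend $\phi$ by zero on $\mathcal V_{\rm s}$. Since every eigenvalue of $M^*$ is at least $\lambda$,
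$$
\sum_jp_{ij}(\phi_i-\phi_j)=[M^*\phi]_i\ge\lambda\phi_i>0,\qquad i\in\mathcal V_{\rm r}. \tag{A.4}
$$

Let $\theta=\sqrt{(\log n)/\lambda}$. For both orderings of each $\{i,j\}\in\mathcal P$, define
$$
h_{ij}=\frac{\phi_i-\phi_j}{\phi_i+\theta(\phi_i+\phi_j)},\qquad\text{so that}\qquad1-h_{ij}=\frac{\phi_j+\theta(\phi_i+\phi_j)}{\phi_i+\theta(\phi_i+\phi_j)}.
$$
The numbers $1-h_{ij}$ and $1-h_{ji}$ are positive and reciprocal. Hence $2u_iu_j\le(1-h_{ij})u_i^2+(1-h_{ji})u_j^2$, that is,
$$
(u_i-u_j)^2\ge h_{ij}u_i^2+h_{ji}u_j^2.
$$
Substituting this into (2.1) gives
$$
\lambda_1(M)\ge\min_{i\in\mathcal V_{\rm r}}Y_i,\qquad Y_i:=\sum_{j\ne i}a_{ij}h_{ij}. \tag{A.5}
$$

Fix $i\in\mathcal V_{\rm r}$. We have $1+\theta h_{ij}=(1+2\theta)\phi_i/(\phi_i+\theta(\phi_i+\phi_j))>0$. Since $e^{-x}\le1/(1+x)$ for $x>-1$,
$$
e^{-\theta h_{ij}}-1\le-\frac{\theta h_{ij}}{1+\theta h_{ij}}=-\frac{\theta}{1+2\theta}\cdot\frac{\phi_i-\phi_j}{\phi_i}.
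$$
So (A.1) and (A.4) give
$$
\mathbb E\,e^{-\theta Y_i}\le e^{-\theta\lambda/(1+2\theta)}\le e^{-\theta\lambda+2\theta^2\lambda}.
$$
As $4\sqrt{\lambda\log n}=4\theta\lambda$, Markov's inequality yields
$$
\mathbb P\{Y_i\le\lambda-4\sqrt{\lambda\log n}\}\le e^{\theta\lambda-4\theta^2\lambda}\,\mathbb E\,e^{-\theta Y_i}\le e^{-2\theta^2\lambda}=n^{-2}.
$$
Now (A.5) and a union bound over the $n_{\rm r}$ regular agents prove (ii). $\square$

**Remark A.3.** Taking $\theta=0$ in the weights gives the Collatz–Wielandt choice $h_{ij}=1-\phi_j/\phi_i$. Then $\mathbb E\{Y_i\}\ge\lambda$, but a single edge can make $Y_i$ very negative. Adding $\theta(\phi_i+\phi_j)$ to the numerator and denominator of $\phi_j/\phi_i$ makes the ratios bounded and keeps them reciprocal. $\square$

## Appendix B. Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.4.** In both cases $\lambda>0$; in case (i) this follows from $\lambda\ge\delta_{\rm rs}$. So $\mathbf x^*$ exists. Exclude the event of Lemma A.1 and the event in the corresponding part of Lemma A.2, whose probabilities sum to at most $\eta$. Then $\|r\|\le2\sqrt{(\Delta_{\rm sr}\vee\tau)\tau}\,\|z\|$. Moreover, $\lambda_1(M)>\delta_{\rm rs}/2>0$ in case (i), and $\lambda_1(M)>\lambda-4\sqrt{\lambda\log n}>0$ in case (ii). The conclusion follows from (3.1). $\square$

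**Proof of Theorem 4.3.** Take $\tau=\log n$. Under either condition of Assumption 4.1 we have $\Delta_{\rm sr}\vee\tau\le\Delta_{\rm rs}\vee\Delta_{\rm sr}$; under (i) this uses $\Delta_{\rm rs}\ge\delta_{\rm rs}>\log n$. Also, $2e^{-\tau/4}\le2n^{-1/5}$.

(i) Note that $n_{\rm r}e^{-\delta_{\rm rs}/8}=r_0n^{1-\delta_{\rm rs}/(8\log n)}$. Hence Theorem 4.4 (i) gives the claim, even without the second term of $\varepsilon$.

(ii) The eigenvalue $\lambda$ is at most any diagonal entry of $M^*$, so $\lambda\le\Delta_{\rm r}$. Therefore
$$
\lambda-4\sqrt{\lambda\log n}\ge\lambda-4\sqrt{\Delta_{\rm r}\log n}>0,
$$
and in particular $\lambda>16\log n$. Since $r_0/n\le2r_0n^{-1/5}$, Theorem 4.4 (ii) gives the claim, again without the second term of $\varepsilon$. $\square$
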